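# Qualitative Parity Synthesis against Finitely Many Hidden Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a controller on a finite turn-based arena that sees the visited vertices but does not know which of finitely many models governs its environment. In each model, an adversary picks the next-step distribution from a compact convex set attached to the current vertex. Each model comes with its own parity objective, required to hold surely, almost-surely, or limit-surely. Sure-almost-sure stochastic games and multiple-environment Markov decision processes are special cases.

We prove that the requirements can be met together if and only if the controller almost-surely wins a single finite stochastic game of perfect information. Pure strategies suffice. They consist of a finite automaton and copies of statistical monitors that do not depend on the objectives. The problem is PSPACE-complete when the sets are rational polytopes, which includes all stochastic games, and more generally when they are semi-algebraic. For polytopes and any fixed number $k\ge2$ of models it is coNP-complete, like the sure-almost-sure problem.

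## 1 Introduction

A controller is synthesised against a model of its environment, and its guarantees are only as good as that model. In a stochastic game, the model says which choices of the environment are adversarial, which are random, and with what probabilities. Synthesis beyond worst-case [BFRR17] protects against one way of getting this wrong. It asks for a guarantee that holds if the random choices behave as described, and for another that holds even if an adversary makes them all.

For parity objectives, this is the *sure-almost-sure* problem. It needs infinite memory already in Markov decision processes (MDPs) [BRR17]. In games it is coNP-complete, as is its limit-sure variant [CP19]. Doyen and Guha [DG26] gave a recursive algorithm and an explicit winning strategy. Their strategy trusts the stochastic model, watches for long runs of bad luck, and answers them by falling back for a while on worst-case play.

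Their strategy can be read as a statistical test between two models, one of which contains the other. Many specifications lack this structure. Consider a controller with three channels, any one of which may be held by an attacker while the other two lose messages at random. In each scenario the controller should deliver its messages, and should eventually stop accusing honest channels. No scenario contains another. The attacker can imitate chance for as long as it likes, and there is no useful worst case to fall back on, since three hostile channels deliver nothing.

Multiple-environment MDPs [RS14] allow incomparable models, but have no adversary inside a model. One can encode the hidden model by partial observation, but there almost-sure parity and limit-sure reachability are undecidable [BBG08, GO10]. We know of no earlier decision procedure even for two arbitrary stochastic games with one almost-sure parity objective each.

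**Contribution.** We solve the problem on finite turn-based arenas for any finite list of models given by compact convex sets of distributions, and any mixture of sure, almost-sure, and limit-sure parity requirements.

- We characterise the winning region (Theorem 8). Hiding the model is equivalent to letting the opponent make public *claims* about which models explain his moves, where he may lie finitely often. The resulting game is finite and has perfect information. The right claims are not simply the distributions that the models share (Examples 2 and 9).
- We construct winning strategies. They are pure, and all their unbounded memory lies in monitors that invent the opponent's claims from the observed moves. The same monitors serve for all objectives.
- We determine the complexity (Theorems 11 and 12). The problem is PSPACE-complete for rational polytopes and for semi-algebraic sets. It is coNP-complete for polytopes and any fixed number $k\ge2$ of models.
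- The main tool is a statement about sequential testing that involves no game (Theorem 4). One can label a sequence online with claims so that the labels are fair on *every* input, while a true model is contradicted only a bounded number of times in expectation.

**Related work.** Almost-sure winning in multiple-environment MDPs is PSPACE-complete [VJJ23, SVJ24], and so is limit-sure winning [CDRS25]; see also [BR26]. Together with [CP19, DG26], these are the closest results. Our theorem covers their qualitative parity problems at once. We borrow the decreasing set of possible environments from the work on multiple environments, and the use of ever longer phases from [BRR17, DG26].

A single model in our sense is a robust MDP, for which qualitative parity is solved in [ACG+25]. Work on several requirements over one stochastic model includes Boolean combinations [BGR20, GLM26] and probability thresholds for finite-memory controllers under sure constraints [YT26]. We do not treat thresholds strictly between 0 and 1. Multi-tier control [DBK+14] attaches goals to a chain of non-probabilistic models.

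Our tests use Ville's inequality [Vil39] and the duality between bets and relative entropy developed in [GHK24]. Testing against an adversary who chooses adaptively from a convex set is studied in [BHLP14], and attributing an unlikely play to one of several sources in [AGH+24]. Our spoiling construction follows the idea behind Kakutani's theorem [Kak48], that perturbations of finite total cost cannot be detected with certainty.

## 2 Preliminaries

### 2.1 Basic definitions

Let $\mathcal D(W)$ be the set of probability distributions on a finite set $W$, and let $1_u$ be the indicator vector of $u\in W$. For a nonzero vector $y\ge0$, we write $\mathrm{Supp}(y)$ for its support, $|y|$ for the sum of its entries, and $\bar y=y/|y|$. The *relative entropy* of two distributions is
$$\mathrm{KL}(q\|p)=\sum_{u\in \mathrm{Supp}(q)}q(u)\ln\frac{q(u)}{p(u)}\in[0,\infty].$$

An *arena* is a finite graph $(V,E)$ in which every vertex $v$ has a nonempty set $E(v)$ of successors, with a partition of $V$ into Player-1 vertices $V_1$ and environment vertices $V_e$. A *play* is an infinite path from a given initial vertex $v_0$, and a *history* is a finite prefix of one. For $\Omega:V\to\mathbb N$, the objective $\mathsf{Parity}(\Omega)$ consists of the plays whose largest priority seen infinitely often is even.

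A *model* $M$ assigns to each $v\in V_e$ a nonempty compact convex set $M(v)\subseteq\mathcal D(E(v))$. A *strategy* $\sigma$ maps each history ending in $v\in V_1$ to a distribution on $E(v)$. It is *pure* if it uses only Dirac distributions. An *$M$-strategy* $\tau$ of the environment maps each history ending in $v\in V_e$ to an element of $M(v)$. Thus Player 1 sees the vertices, but neither the model nor the distributions chosen by $\tau$. The pair $\sigma,\tau$ induces a probability measure $\Pr^{\sigma,\tau}$ on plays. Its *outcomes* are the plays all of whose prefixes have positive probability.

A *stochastic game* is a model in which every $M(v)$ is either a singleton (a probabilistic vertex) or all of $\mathcal D(E(v))$ (a Player-2 vertex). It is an *MDP* if only one of the two players has choices.

A *specification* is a list of requirements indexed by $I=\{1,\dots,k\}$. Requirement $i$ consists of a model $M_i$, a priority function $\Omega_i$, and a mode. A strategy $\sigma$ *meets it with tolerance $\varepsilon$* if the following holds for every $M_i$-strategy $\tau$:

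- in *sure* mode, every outcome of $\sigma,\tau$ lies in $\mathsf{Parity}(\Omega_i)$;
- in *almost-sure* mode, $\Pr^{\sigma,\tau}(\mathsf{Parity}(\Omega_i))=1$;
- in *limit-sure* mode, $\Pr^{\sigma,\tau}(\mathsf{Parity}(\Omega_i))\ge1-\varepsilon$.

The specification is *realisable* if, for every $\varepsilon>0$, some strategy meets all its requirements with tolerance $\varepsilon$. The *winning region* is the set of initial vertices from which it is realisable. We write $L\subseteq I$ for the set of limit-sure indices.

Let $E_i(v)$ be the union of the supports of the distributions in $M_i(v)$. By convexity, we can fix $r_{i,v}\in M_i(v)$ with support $E_i(v)$.

**Eliminating the sure mode.** Replace each sure requirement $i$ by the almost-sure requirement for the model $v\mapsto\mathcal D(E_i(v))$. A strategy that meets the old requirement meets the new one, because every outcome in the new model is an outcome against the $M_i$-strategy that always plays $r_{i,v}$. Conversely, a *pure* strategy that meets the new requirement meets the old one, because the environment can now give probability 1 to any single outcome.

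We will construct pure strategies and refute arbitrary ones. We therefore assume from now on that this replacement has been made.

### 2.2 End components and Streett objectives

An *end component* of a finite MDP is a nonempty strongly connected set of vertices that contains a successor of each of its vertices, and all successors of its probabilistic vertices. A vertex is *transient* if it belongs to no end component. We write $\mathrm{Inf}(\rho)$ for the set of vertices occurring infinitely often in a play $\rho$. We use the following standard facts [dA97, BK08, CAH05].

**(F1)** In a finite MDP, $\mathrm{Inf}(\rho)$ is almost-surely an end component under every strategy. From any vertex of an end component $C$, the player can ensure $\mathrm{Inf}(\rho)=C$ almost-surely.

**(F2)** In a finite MDP, optimal strategies for reachability exist. The expected number of visits to transient vertices is bounded uniformly over all strategies. (Its discounted versions are maximised by pure memoryless strategies. There are finitely many of these, and under each the undiscounted expectation is finite.)

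**(F3)** A conjunction of parity objectives is a Streett objective of polynomial size. Almost-sure winning for it is decidable in polynomial time in MDPs.

**(F4)** In a finite stochastic game with a Streett objective for Player 1, either she has a pure finite-memory almost-sure winning strategy, or Player 2 has a pure memoryless strategy against which she cannot win almost-surely [CAH05]. For a single parity objective, one pure memoryless strategy wins from her whole almost-sure winning region [CJH04].

## 3 Monitoring Several Models

This section concerns a single source of letters. Fix a finite alphabet $W$ and nonempty compact convex sets $P_1,\dots,P_k\subseteq\mathcal D(W)$. Let $r_i\in P_i$ have the largest support. Later we take $W=E(v)$ and $P_i=M_i(v)$.

A *claim* is a pair $(S,T)$ with $S\subseteq I$ and $\varnothing\ne T\subseteq W$. It *denies* the indices outside $S$. Informally, it says that the source can keep producing exactly the letters of $T$ without discrediting any model in $S$.

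**Definition 1.** A claim $(S,T)$ is *credible* if for every $\varepsilon>0$ there are a distribution $q$ with support $T$ and distributions $p_i\in P_i$ such that
$$\mathrm{KL}(q\|p_i)\le\varepsilon\cdot\min_{u\in T}q(u)\qquad\text{for all }i\in S.$$

It takes about $1/\min_T q$ samples from $q$ to see the rarest letter. The definition asks that these samples carry almost no evidence against any model in $S$. Every claim $(\varnothing,T)$ is credible, and credibility is preserved when $S$ shrinks. A distribution with support $T$ common to all $P_i$, $i\in S$, makes $(S,T)$ credible. The converse fails.

**Example 2.** Let $W=\{a,b,c\}$, $P_1=\{p\mid p(b)=\frac12\}$ and $P_2=\{p\mid p(c)=\frac12\}$. The only common distribution gives probability 0 to $a$. Still, $(\{1,2\},W)$ is credible. For small $t>0$, take
$$q=\left(t,\tfrac{1-t}2,\tfrac{1-t}2\right),\qquad p_1=\left(t,\tfrac12,\tfrac12-t\right),\qquad p_2=\left(t,\tfrac12-t,\tfrac12\right).$$
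Then $\mathrm{KL}(q\|p_i)=O(t^2)$, whereas $\min q=t$.

A *test for $P_i$* is a vector $\ell\in\mathbb R^W$ such that $\sum_u p(u)e^{\ell(u)}\le1$ for all $p\in P_i$. It is the logarithm of the return on a bet that is not favourable under any distribution in $P_i$. The next lemma says that a letter with no credible explanation yields a profit from betting against the models jointly.

**Lemma 3.** *Let $S\subseteq I$ and $w\in T\subseteq W$. At least one of the following holds.*

*(a) There is a credible claim $(S,U)$ with $w\in U\subseteq T$.*

*(b) There are tests $\ell_i$ for $P_i$, $i\in S$, whose sum is nonnegative on $T$ and positive at $w$.*

*Proof.* If $S=\varnothing$, then (a) holds. Assume that $S\neq\varnothing$ and that (b) fails.

*Choice of $U$.* Let $\Lambda$ be the set of sums $\sum_{i\in S}\ell_i$, where $\ell_i$ is a test for $P_i$. It is convex and contains 0. Let $\Lambda^+$ consist of its elements that are nonnegative on $T$, and put
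$$U=\{u\in T\mid \ell(u)=0\text{ for all }\ell\in\Lambda^+\}.$$
Since (b) fails, $w\in U$. By averaging, some $\ell^\circ\in\Lambda^+$ is positive on all of $T\setminus U$. If $\ell\in\Lambda$ is nonnegative on $U$, then $(1-\lambda)\ell^\circ+\lambda\ell\in\Lambda^+$ for small $\lambda>0$. Hence
$$\text{every }\ell\in\Lambda\text{ that is nonnegative on }U\text{ vanishes on }U.\tag{1}$$
In particular $U\subseteq\mathrm{Supp}(r_i)$ for $i\in S$, because $1_u$ is a test for $P_i$ whenever $r_i(u)=0$.

*Separation.* Define
$$\Gamma_i=\Big\{\ell\in\mathbb R^U \;\Big|\; \sum_{u\in U}p(u)e^{\ell(u)}\le1\text{ for all }p\in P_i\Big\},\qquad \Gamma=\sum_{i\in S}\Gamma_i .$$
For $i\in S$, the set $\Gamma_i$ is closed, convex, downward closed, and contains 0. Its elements satisfy $\ell(u)\le-\ln r_i(u)$. In a convergent sequence of sums, every summand is thus bounded above, and therefore also below. So $\Gamma$ is closed.

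If $\ell\in\Gamma_i$, the vector equal to $\ell/2$ on $U$ and to $-\ln2$ elsewhere is a test for $P_i$. Indeed, $e^{\ell/2}\le(1+e^\ell)/2$ gives
$$\sum_{u\in U}p(u)e^{\ell(u)/2}+\frac{1-p(U)}2\le\frac{p(U)+1}2+\frac{1-p(U)}2=1.$$
By (1), $\Gamma$ therefore contains no nonzero nonnegative vector.

Let $\varphi(y)=\sup_{\ell\in\Gamma}\langle y,\ell\rangle$. This function is nonnegative, subadditive, and positively homogeneous. Fix $\varepsilon>0$. For each $u\in U$, strictly separating $\varepsilon1_u$ from $\Gamma$ gives $y_u\in\mathbb R^U$ with $\varphi(y_u)<\varepsilon y_u(u)$. Then $y_u(u)>0$, and $y_u\ge0$ because $\Gamma$ is downward closed. Scale so that $y_u(u)=1$. The vector $y=\sum_uy_u$ has all entries at least 1, and $\varphi(y)\le\varepsilon|U|$. So $q=\bar y$ has support $U$ and satisfies
$$\varphi(q)\le\varepsilon|U|\min_{u\in U}q(u).\tag{2}$$

*Projection.* For $i\in S$, let $p_i$ minimise $\mathrm{KL}(q\|\cdot)$ over $P_i$. The minimum exists by compactness and lower semicontinuity. It is finite since $U\subseteq\mathrm{Supp}(r_i)$, so $p_i$ is positive on $U$. For $p\in P_i$, the right derivative at $\lambda=0$ of $\mathrm{KL}(q\|(1-\lambda)p_i+\lambda p)$ is nonnegative, that is,
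$$1-\sum_{u\in U}p(u)\frac{q(u)}{p_i(u)}\ge0.$$
Hence $\ell=\ln(q/p_i)$ belongs to $\Gamma_i\subseteq\Gamma$, and $\mathrm{KL}(q\|p_i)=\langle q,\ell\rangle\le\varphi(q)$. Since $\varepsilon$ was arbitrary, (2) shows that $(S,U)$ is credible. ∎

The tests in (b) can be taken rational. If $\ell$ is a test, then so is every $\ell'$ with $e^{\ell'}\le(1+e^\ell)/2$. The inequality $e^{\ell(u)/2}\le(1+e^{\ell(u)})/2$ is strict unless $\ell(u)=0$, so there is such an $\ell'$ that is rational and at least $\ell/2$.

### The construction

The *monitor* reads letters and outputs a claim after each one. It uses statistics to choose claims, and queues to make sure that every letter of a claim is eventually matched with it.

For each triple $(S,T,w)$ for which Lemma 3(a) fails, fix rational tests as in (b). Let $F_i$ be the finite set of tests for $P_i$ so obtained. Choose a rational $\kappa>0$ such that $\sum_{i\in S}\ell_i(w)\ge k\kappa$ for all these triples.

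For each letter $w$ separately, cut the input into consecutive *$w$-phases*. The $m$-th one ends as soon as it contains $m$ occurrences of $w$. Each letter $w$ has a *current claim*, initially $(\varnothing,\{w\})$, and a first-in first-out queue of claims, initially empty. On reading $w$, the monitor performs two steps.

1. If the queue of $w$ is nonempty, remove its head and output it. Otherwise, output the current claim $(S,U)$ of $w$, and append this claim to the queue of every $u\in U\setminus\{w\}$ that does not already hold it. Call an output of the second kind *fresh*.
2. If the $m$-th $w$-phase ends here, let $n\in\mathbb N^W$ count the letters in it, and set
$$T=\mathrm{Supp}(n),\qquad S=\{i\in I\mid\langle\ell,n\rangle<\kappa m\text{ for all }\ell\in F_i\}.$$
Choose, by a fixed rule, a credible claim $(S,U)$ with $w\in U\subseteq T$ as the new current claim of $w$.

The claim in step 2 exists. Otherwise $S\ne\varnothing$, and the tests fixed for $(S,T,w)$ give $\sum_{i\in S}\langle\ell_i,n\rangle\ge k\kappa m$, contradicting the definition of $S$.

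**Theorem 4.** *The monitor has the following properties, where the constant $\beta$ depends only on $P_1,\dots,P_k$.*

1. *On reading $w$, it outputs a credible claim $(S,U)$ with $w\in U$.*
2. *On every infinite input, if $(S,U)$ is output infinitely often, then for each $u\in U$ it is output infinitely often on reading $u$.*
3. *Let $i\in I$, and consider a random process in discrete time. Suppose that at each time the past determines whether a letter is fed to the monitor, and that the conditional distribution of any such letter lies in $P_i$. Then the expected number of outputs denying $i$ is at most $\beta$.*

*Proof.* The first property holds by construction. For the others, note that every output that is not fresh repeats an earlier fresh output, and that each fresh output causes at most $|W|-1$ repeats.

Suppose that $(S,U)$ is output infinitely often. Then it is a fresh output infinitely often, so it is the current claim of some letter $w$ in infinitely many $w$-phases. All sufficiently late phases contain only letters that occur infinitely often. Hence every $u\in U$ occurs infinitely often. At each fresh output of $(S,U)$, either the letter read is $u$, or the claim is left in the queue of $u$ and is output at a later occurrence of $u$. This proves the second property.

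For the third, fix $w$, $m$ and $\ell\in F_i$. Let $n_t$ count the letters of the $m$-th $w$-phase fed up to time $t$. The past determines whether the next letter belongs to this phase. So $e^{\langle\ell,n_t\rangle}$ is a nonnegative supermartingale starting at 1. By Ville's inequality, the probability that it ever reaches $e^{\kappa m}$ is at most $e^{-\kappa m}$.

The probability that this phase ends with a claim denying $i$ is therefore at most $|F_i|e^{-\kappa m}$. That claim is current for at most $m+1$ occurrences of $w$, and the initial claim for one. Summing over $w$ and $m$, and including repeats, bounds the expectation by
$$|W|^2\Big(1+|F_i|\sum_{m\ge1}(m+1)e^{-\kappa m}\Big)<\infty.$$
Take for $\beta$ the maximum over $i$. ∎

The queues have bounded length, since they hold no duplicates. The only unbounded data are the phase numbers and letter counts, which grow by at most one per letter.

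## 4 Winning Strategy and Winning Region

We define a stochastic game $\mathcal G$, the *claim game*, in which Player 2 announces a claim before each move of the environment. A set $K\subseteq I$ records the requirements that are still *alive*. A requirement dies when an edge impossible in its model is taken. Player 2 may also give up limit-sure requirements.

The vertices of $\mathcal G$ are the *positions* $(v,K)$ with $v\in V$ and $K\subseteq I$, and the probabilistic vertices $(v,K,S,T)$, where $v\in V_e$ and $(S,T)$ is credible for $M_1(v),\dots,M_k(v)$. The initial position is $(v_0,I)$.

- At $(v,K)$ with $v\in V_1$, Player 1 chooses $u\in E(v)$ and moves to $(u,K)$.
- At $(v,K)$ with $v\in V_e$, Player 2 chooses $D\subseteq L$ and a credible claim $(S,T)$, and moves to $(v,K\setminus D,S,T)$.
- At $(v,K,S,T)$, a vertex $u$ is drawn uniformly from $T$, and the game moves to $(u,\{i\in K\mid u\in E_i(v)\})$.

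For a play of $\mathcal G$, let $K_\infty$ be the final value of $K$, and let $S_\infty$ be the set of indices denied only finitely often. The play is *lost through $i$* if
$$K_\infty\cap L\subseteq S_\infty,\qquad i\in K_\infty\cap S_\infty,$$
and its projection to the arena violates $\mathsf{Parity}(\Omega_i)$. The objective $\Psi$ of Player 1 is that the play is lost through no index. The first condition obliges Player 2 to give up any limit-sure requirement that he keeps denying.

The objective $\Psi$ is a conjunction of $k$ parity objectives. In the $i$-th, a vertex receives an even priority above all others if $i\notin K$, or if it carries a claim denying some index in $K\cap(L\cup\{i\})$. Every other vertex receives the priority $\Omega_i(v)$ of its first component.

**Example 5.** In a sure-almost-sure game, let requirement 1 be the sure one and requirement 2 the almost-sure one. At a probabilistic vertex $v$, a claim $(S,T)$ is credible exactly when $T=E(v)$ or $2\notin S$. So Player 2 may overrule chance, at the price of denying requirement 2. If he does this infinitely often, Player 1 is released from the second objective.

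To play in the arena, Player 1 simulates the claim game and lets monitors speak for Player 2. She makes no move between a claim and the draw that follows it, so the claim can be supplied after the successor has been seen.

**Lemma 6.** *If Player 1 wins $\mathcal G$ almost-surely, then the specification is realisable by pure strategies.*

*Proof.* By (F4), she has a pure finite-memory almost-sure winning strategy $\hat\sigma$. Let $\mathcal P$ be the reachable part of the product of $\mathcal G$ with $\hat\sigma$. It is a finite MDP for Player 2. Every path $\rho$ of $\mathcal P$ for which $\mathrm{Inf}(\rho)$ is an end component satisfies $\Psi$. Otherwise Player 2 could reach this component with positive probability and then violate $\Psi$, by (F1).

Give each Player-2 vertex $z$ of $\mathcal P$, lying over a position $(v,K)$, its own copy of the monitor for $M_1(v),\dots,M_k(v)$. Let $\beta^*$ be the sum of the constants $\beta$ over all copies. Given $\varepsilon>0$, choose a positive integer $N\ge\beta^*/\varepsilon$.

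The strategy $\sigma$ maintains a vertex $z$ of $\mathcal P$ over a position $(v,K)$, where $v$ is the current vertex of the arena.

1. If $v\in V_1$, it moves as $\hat\sigma$ does and updates $z$.
2. If $v\in V_e$, it waits for the successor $u$ and feeds it to the monitor of $z$, which outputs a claim $(S,T)$. Let $D$ be the set of indices in $L$ denied at least $N$ times so far, over all monitors. The simulation moves to $(v,K\setminus D,S,T)$ and then to the successor for $u$.

These are legal moves by Theorem 4(1).

Consider any play consistent with $\sigma$, and let $\rho$ be the simulated path of $\mathcal P$. We show that $\mathrm{Inf}(\rho)$ is an end component. Only closure at probabilistic vertices needs proof.

Let $y\in\mathrm{Inf}(\rho)$ be probabilistic, with claim $(S,T)$. After $K$ has stabilised, $y$ is entered infinitely often from some vertex $z$. From then on, every output $(S,T)$ of the monitor of $z$ leads to $y$, because the memory of $\hat\sigma$ is updated deterministically. By Theorem 4(2), this happens infinitely often with each $u\in T$. So all successors of $y$ lie in $\mathrm{Inf}(\rho)$.

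Thus $\rho$ satisfies $\Psi$. Also $K_\infty\cap L\subseteq S_\infty$, by the choice of $D$. It follows that every play consistent with $\sigma$ satisfies $\mathsf{Parity}(\Omega_i)$ for all $i\in K_\infty\cap S_\infty$.

Now fix $i$ and an $M_i$-strategy. Almost-surely, each move from an environment vertex $v$ goes to $E_i(v)$. By Theorem 4(3), applied to each copy, the expected total number of denials of $i$ is at most $\beta^*$. If $i\notin L$, then $i\in K_\infty\cap S_\infty$ almost-surely. If $i\in L$, Markov's inequality shows that $i$ is denied fewer than $N$ times with probability at least $1-\varepsilon$. On that event, almost-surely $i\in K_\infty\cap S_\infty$. ∎

### 4.1 Characterisation of the winning region

For the converse, we must turn a strategy of Player 2 in $\mathcal G$ into a strategy within one of the models. We first build a reference environment that acts out his claims, although it may belong to no model. We then show that one model can imitate it, at finite cost, on the plays that matter. For a limit-sure requirement, this cost must be bounded independently of Player 1's strategy.

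**Lemma 7.** *If Player 1 does not win $\mathcal G$ almost-surely, then the specification is not realisable.*

*Proof.* By (F4), fix a pure memoryless strategy of Player 2 against which she cannot win almost-surely. Merge each environment position $x=(v,K)$ with the vertex $(v,K_x,S_x,T_x)$ chosen there. This gives an MDP $\mathcal N$ for Player 1 on the set $X$ of positions, with initial position $x_0=(v_0,I)$. A history or play of the arena has at most one lift to $\mathcal N$, and we identify the two when the lift exists.

*Step 1: two potentials.* Call an end component $C$ of $\mathcal N$ *good* if the plays $\rho$ with $\mathrm{Inf}(\rho)=C$ satisfy $\Psi$. Let $Y$ be the union of the good end components.

Let $f(x)$ be the maximal probability of reaching $Y$ from $x$. Let $g(x)$ be the supremum of the expected number of visits to transient positions from $x$. By (F1) and (F2), $f(x_0)<1$ and $g$ is finite. Writing $\chi$ for the indicator of the transient positions, we have
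$$f(x)\ge f(x'),\qquad g(x)\ge\chi(x)+g(x').\tag{3}$$
These inequalities hold for every successor $x'$ of a Player-1 position $x$, and on uniform average over the successors of an environment position $x$.

Both functions are constant on each end component $C$. Indeed, by (3), the set of minimisers in $C$ of either function is closed under the edges inside $C$, and $C$ is strongly connected.

*Step 2: the reference environment.* Let $x=(v,K)$ be an environment position. There are distributions $q_{x,n}$ with support $T_x$, and $p^i_{x,n}\in M_i(v)$ for $i\in S_x$, such that
$$\sum_{n\ge1}q_{x,n}(u)=\infty\quad(u\in T_x),\qquad\sum_{n\ge1}\mathrm{KL}(q_{x,n}\|p^i_{x,n})\le1\quad(i\in S_x).\tag{4}$$
To obtain them, for $j=1,2,\dots$ take the witnesses of Definition 1 for $\varepsilon=2^{-j-1}$, and repeat them $\lceil1/\mu\rceil\le2/\mu$ times, where $\mu=\min_{T_x}q$. The $j$-th block adds at least 1 to each sum of the first kind, and at most $2^{-j}$ to each sum of the second kind.

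The reference environment $\tau_0$ draws uniformly from $T_x$ if $x$ is transient. At the $n$-th visit to any other environment position $x$, it uses $q_{x,n}$. On histories without a lift it is arbitrary.

Fix any strategy $\sigma$ of Player 1, possibly randomised, and let $Q=\Pr^{\sigma,\tau_0}$. Under $Q$, the play almost-surely has a lift $x_0x_1\dots$. A step from a non-transient environment position stays in an end component, so it changes neither $f$ nor $g$. Hence $f(x_t)$ and $g(x_t)+\sum_{s<t}\chi(x_s)$ are supermartingales under $Q$. This gives
$$Q(\text{visit }Y)\le f(x_0),\qquad\mathbb E_Q\Big[\sum_t\chi(x_t)\Big]\le g(x_0).\tag{5}$$
By (4) and the conditional Borel–Cantelli lemma, almost-surely every environment position visited infinitely often is left infinitely often by each of its edges. So $\mathrm{Inf}(\rho)$ is $Q$-almost-surely an end component.

*Step 3: a violated requirement.* Let $\delta=(1-f(x_0))/k>0$. Let $A_i$ be the set of plays $\rho$ of $\mathcal N$ that avoid $Y$, are lost through $i$, and have an end component as $\mathrm{Inf}(\rho)$. By Step 2, $Q(A_i)\ge\delta$ for some $i$. Fix this $i$.

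Call a step *exceptional* if it starts at an environment position $x$ that is transient or has $i\notin S_x$. Each play in $A_i$ has finitely many exceptional steps. Hence, for some $N$, the set $B$ of plays in $A_i$ with at most $N$ exceptional steps satisfies
$$Q(B)\ge\delta/2.\tag{6}$$

If $i\in L$, we can take $N=N_0:=\lceil2g(x_0)/\delta\rceil$, which does not depend on $\sigma$. To see this, let $x$ be an environment position on a play in $A_i$, so that $i\in K_x$. Suppose that $i\notin S_x$ and that $x$ lies in an end component $C$. The alive set is constant on $C$, and contains $i$. A play with $\mathrm{Inf}(\rho)=C$ therefore denies an alive limit-sure index infinitely often. So $C$ is good and $x\in Y$, a contradiction. Thus all exceptional steps of plays in $A_i$ start at transient positions, and (6) follows from (5) by Markov's inequality.

*Step 4: imitation.* We change the environment in two stages. First, let $\tau'$ agree with $\tau_0$, except that at non-exceptional environment steps it uses $p^i_{x,n}$ in place of $q_{x,n}$. Let $R=\Pr^{\sigma,\tau'}$.

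By the chain rule [CT06] and (4), the relative entropy of $Q$ with respect to $R$ is at most $|X|$ on every finite horizon, since each position contributes at most 1. For an event $A$ determined by a finite horizon, the data-processing inequality then gives
$$Q(A)\ln\frac1{R(A)}\le|X|+\ln2 .$$
Approximating $B$ by such events in the measure $Q+R$, and using (6), we obtain
$$R(B)\ge\eta:=\exp\big(-2(|X|+1)/\delta\big).$$

Second, let $\tau$ agree with $\tau'$, except that it uses $r_{i,v}$ at exceptional steps and on histories without a lift. This is an $M_i$-strategy. Let $\gamma\in(0,1]$ be a lower bound on the positive entries of all the $r_{j,v}$.

Plays in $B$ keep $i$ alive, so their moves from each environment vertex $v$ go to $E_i(v)$. For every prefix $h$ of such a play, the probabilities of the cylinder of $h$ therefore satisfy $\Pr^{\sigma,\tau}(h)\ge\gamma^NR(h)$. Any open set containing $B$ is a disjoint union of cylinders. Summing over those that meet $B$, and using outer regularity, yields
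$$\Pr\nolimits^{\sigma,\tau}(B)\ge\gamma^NR(B)\ge\gamma^N\eta>0.$$

All plays in $B$ violate $\mathsf{Parity}(\Omega_i)$. So every strategy $\sigma$ either fails an almost-sure requirement, or fails a limit-sure objective with probability at least $\gamma^{N_0}\eta$. No strategy meets the specification with a tolerance below this constant. ∎

Lemmas 6 and 7, with the elimination of the sure mode in Section 2.1, give the main result.

**Theorem 8.** *Consider a finite arena and finitely many sure, almost-sure, or limit-sure parity requirements, whose models are given by nonempty compact convex sets. The following are equivalent.*

1. *The specification is realisable.*
2. *The specification is realisable by pure strategies.*
3. *Player 1 wins the claim game almost-surely from $(v_0,I)$.*

*In that case, for each tolerance, some strategy meeting the specification consists of a finite automaton and finitely many copies of the monitors of Theorem 4.*

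Such a strategy stores $O(\log t)$ bits after $t$ rounds, where the constant depends on the instance and the tolerance. Finite memory does not suffice in general [BRR17].

**Example 9.** Let an environment vertex $v$ have successors $a,b,c$ and the two models of Example 2. From $a$, Player 1 moves to $g_1$ or $g_2$. The vertices $b,c,g_1,g_2$ lead back to $v$. Requirement $i$ asks that, almost-surely, $g_{3-i}$ is visited finitely often.

If Player 1 saw the distributions chosen at $v$, she would win, because a distribution that can produce $a$ identifies the model. Yet the specification is not realisable. In the claim game, Player 2 always claims $(\{1,2\},\{a,b,c\})$. Then $a$ occurs infinitely often almost-surely, and so does $g_1$ or $g_2$.

## 5 Algorithm

We consider two input formats for the sets $M_i(v)$. A *rational polytope* is given by linear inequalities or by its vertices. A *semi-algebraic* set is given by a Boolean combination of polynomial inequalities with rational coefficients and degrees in unary. It is promised to be nonempty, compact and convex. The sets $E_i(v)$ can be computed by linear programming in the first case, and in polynomial space in the second [Ren92]. It remains to recognise credible claims and to solve the claim game.

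**Lemma 10.** *Credibility of a claim is decidable in polynomial space for semi-algebraic sets, and in polynomial time for rational polytopes.*

*Proof.* We use two inequalities. The first is the standard bound $H^2(q,p)\le\mathrm{KL}(q\|p)$, where $H^2(y,x)=\sum_u(\sqrt{y(u)}-\sqrt{x(u)})^2$. The second states that, for nonzero vectors $0\le y\le x$,
$$|y|\cdot\mathrm{KL}(\bar y\|\bar x)\le\sum_{u\in\mathrm{Supp}(x)}\frac{(x(u)-y(u))^2}{x(u)}.\tag{7}$$
To prove (7), consider $\sum_u\big(y(u)\ln\frac{y(u)}{x(u)}-y(u)+x(u)\big)$. It exceeds the left side by $|y|\ln\frac{|y|}{|x|}-|y|+|x|\ge0$. It is at most the right side because $\ln t\le t-1$.

*Semi-algebraic sets.* We show that Definition 1 is unchanged if $\mathrm{KL}$ is replaced by $H^2$. One direction follows from $H^2\le\mathrm{KL}$. For the other, suppose that $H^2(q,p_i)\le\varepsilon\mu$ for all $i\in S$, where $\mu=\min_Tq$ and $\varepsilon\le\frac14$.

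Let $y$ be the pointwise minimum of $q$ and the $p_i$, $i\in S$. Then $q/4\le y\le q$, so $y$ has support $T$. Moreover $H^2(y,q)\le k\varepsilon\mu$, and hence $H^2(y,p_i)\le4k\varepsilon\mu$. Since $y\le p_i$, we have $(p_i-y)^2\le4p_i(\sqrt{p_i}-\sqrt y)^2$ pointwise. By (7),
$$\mathrm{KL}(\bar y\|p_i)\le\frac{16k\varepsilon\mu}{|y|}\le64k\varepsilon\min_T\bar y ,$$
as required.

With extra variables for the square roots, credibility is thus a $\forall\exists$ sentence over the reals of polynomial size. Sentences with a fixed number of quantifier blocks are decidable in polynomial space [Ren92].

*Polytopes.* Let $C_i=\{\lambda p\mid\lambda\ge0,\ p\in P_i\}$. The idea is that frequent letters can absorb the discrepancies caused by rarer ones. Start with $F=\varnothing$. While $F\ne T$, use linear programming to look for

- a distribution $y$ with support contained in $T\setminus F$, and
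- vectors $x_i\in C_i$, $i\in S$, that agree with $y$ on $W\setminus F$.

If there are none, reject. Otherwise add $\mathrm{Supp}(y)$ to $F$. Accept when $F=T$. This takes at most $|T|$ rounds.

Suppose that $(S,T)$ is credible, and let $F\subsetneq T$. Take witnesses $q_n,p_{i,n}$ for $\varepsilon=1/n$, and put $s_n=q_n(T\setminus F)\ge\min_Tq_n$. Along a subsequence, the restriction of $q_n/s_n$ to $W\setminus F$ converges to a distribution $y$ on $T\setminus F$. Since $H^2(q_n/s_n,p_{i,n}/s_n)\le1/n$, the restriction of $p_{i,n}/s_n$ has the same limit. The projection of a polyhedral cone is closed, so suitable $x_i$ exist. Hence the procedure never rejects.

Conversely, suppose that it accepts after $m$ rounds. Let $y^j,x^j_i$ be the solution found in round $j$, and let $T_j=\mathrm{Supp}(y^j)$. These sets partition $T$. For a large integer $n$, put
$$\lambda_j=n^{3^{m-j}},\qquad y=\sum_j\lambda_jy^j,\qquad x_i=\sum_j\lambda_jx^j_i\in C_i.$$
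Then $y\le x_i$, and both have support $T$. On $T_j$ we have $x_i=\Theta(\lambda_j)$. The difference $x_i-y$ is $O(\lambda_{j+1})$ on $T_j$ for $j<m$, and zero on $T_m$. Since $\lambda_{j+1}^2/\lambda_j=1/\lambda_{j+1}$, the right side of (7) tends to 0 as $n\to\infty$, while $\min_Ty\to\infty$. So $\mathrm{KL}(\bar y\|\bar x_i)/\min_T\bar y\to0$. As $\bar x_i\in P_i$, the claim is credible. ∎

The claim game has exponential size, but the set $K$ only decreases, so we can solve it one value of $K$ at a time. A *$K$-table* chooses a set $D\subseteq L$ and a credible claim at each environment position $(v,K)$. It has polynomial size.

**Algorithm 1:** $\mathsf{wins}(v,K)$.

1. For each $K$-table:
   - Build the MDP consisting of the positions with second component $K$, the probabilistic vertices chosen by the table, and their successors.
   - Turn each successor $(u,K')$ with $K'\subsetneq K$ into a sink, which is winning if $\mathsf{wins}(u,K')$ returns true and losing otherwise.
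   - If Player 1 cannot win this MDP almost-surely from $(v,K)$, return false.
2. Return true.

We show by induction on $|K|$ that the algorithm decides almost-sure winning from $(v,K)$ in $\mathcal G$. The objective $\Psi$ is prefix-independent. An almost-sure winning strategy therefore never reaches, with positive probability, a position that is not almost-sure winning. Conversely, on reaching a position that is, Player 1 can switch to a winning strategy for it. So replacing the positions with smaller $K'$ by sinks preserves almost-sure winning. By (F4), Player 1 fails in the resulting game exactly when she fails against some pure memoryless strategy, that is, against some $K$-table.

The recursion has depth at most $k+1$. Each call uses polynomial space, by Lemma 10 and (F3).

For the lower bound, a multiple-environment MDP is an arena whose environment vertices are the state-action pairs, with a singleton-valued model for each environment. Almost-sure reachability is PSPACE-hard there [VJJ23], and it becomes a parity objective once the targets are made absorbing.

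**Theorem 11.** *Realisability of sure, almost-sure, and limit-sure parity requirements is PSPACE-complete for models given by rational polytopes, and for models given by compact convex semi-algebraic sets.*

For these inputs, the strategies of Theorem 8 can also be computed. The only ingredient not yet explicit is the choice of tests. Enumerate rational vectors $\ell$ and $b$ such that, at each letter $u$, either $e^{\ell(u)}<b(u)$ or $(\ell(u),b(u))=(0,1)$. If $\langle p,b\rangle\le1$ for all $p\in P_i$, which is decidable, then $\ell$ is a test. The rounding argument after Lemma 3 leaves room for such a $b$, so the enumeration finds the required tests.

## 6 Special Cases

Table 1 places the results next to the known cases. We say that the models have *full support* if $E_i(v)=E(v)$ for all $i$ and $v$. This holds when they are obtained from one stochastic game by handing different sets of probabilistic vertices to the adversary, as in the example of the three channels.

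**Table 1.** Complexity of realisability. The results of this paper are in bold.

| Models | Requirements | Complexity |
|---|---|---|
| One stochastic game | One sure, one almost-sure or limit-sure | coNP-complete [CP19] |
| Several MDPs | Common objective, all almost-sure or all limit-sure | PSPACE-complete [SVJ24, CDRS25] |
| Polytopes or semi-algebraic sets | Arbitrary | **PSPACE-complete** |
| Polytopes, fixed $k\ge2$ | Arbitrary | **coNP-complete** |
| Polytopes, full support | Sure or almost-sure | **coNP-complete** |
| Polytopes, full support | Common objective, all almost-sure | **Quasi-polynomial time** |

### 6.1 Few models, or models with full support

If $k$ is fixed, the claim game has $2^k|V|=O(|V|)$ positions. If the models have full support and $L=\varnothing$, only the $|V|$ positions with $K=I$ are reachable.

In both cases, a pure memoryless strategy of Player 2 has polynomial size. By Theorem 8 and (F4), an unrealisable specification has such a strategy as a certificate. For polytopes, its claims are checked in polynomial time by Lemma 10, and the resulting MDP is solved in polynomial time by (F3).

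Hardness holds already for two sure parity requirements in the same non-stochastic game [CHP07]. Further requirements can be added with trivial objectives.

**Theorem 12.** *For models given by rational polytopes, realisability is coNP-complete for each fixed $k\ge2$. It is also coNP-complete for unbounded $k$ if the models have full support and no requirement is limit-sure.*

### 6.2 A common objective

In Example 9, each requirement alone can be met from every vertex, but the two cannot be met together. With a common objective and full support this cannot happen. Lemma 3 of [CDRS25] is a statement of this kind for MDPs.

**Theorem 13.** *Suppose that the models have full support and that all requirements are almost-sure, with the same parity objective. If each requirement alone is realisable from every vertex, then the whole specification is realisable from every vertex.*

*Proof.* Let $\mathcal G_i$ be the claim game of requirement $i$ alone. It has a single parity objective. By Theorem 8 and (F4), a pure memoryless strategy $\sigma_i$ wins it almost-surely from all positions $(v,\{i\})$.

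In the claim game of the whole specification, $K$ is always $I$. Let Player 1 keep a pointer $i\in I$, play $\sigma_i$, and advance the pointer cyclically whenever a claim denies $i$. By (F1), it suffices to check $\Psi$ on the end components of the product with this strategy.

If the pointer changes within a component, it runs through all of $I$. Every index is then denied infinitely often, and $\Psi$ holds. Otherwise the pointer has a constant value $i$. We may assume that no claim in the component denies $i$: such a claim would change the pointer unless $k=1$, and that case is trivial. Replacing each claim $(S,T)$ by the credible claim $(\{i\},T)$ maps the component onto an end component of $\mathcal G_i$ under $\sigma_i$ that contains no denial. Its largest priority is even, since $\sigma_i$ is winning. So the common objective holds, and with it $\Psi$. Theorem 8 concludes the proof. ∎

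This yields an algorithm for such specifications. Call $U\subseteq V$ a *subarena* if it contains all successors of its environment vertices and some successor of each of its Player-1 vertices. By full support, a history that is possible under a given strategy in one model is possible in all of them. The continuation of a winning strategy after such a history is therefore winning. Hence the winning region $Z$ is a subarena that winning strategies never leave.

Start with $U=V$. Delete the vertices from which some single requirement is not realisable inside $U$, pass to the largest subarena of what remains, and repeat until nothing changes. No vertex of $Z$ is ever deleted, and Theorem 13 shows that the final set is contained in $Z$. The procedure solves at most $k|V|$ single-model problems. For polytopes, each is solvable in quasi-polynomial time [ACG+25, Corollary 3.7].

**Corollary 14.** *For any number of full-support models given by rational polytopes, with a common almost-sure parity objective, the winning region is computable in quasi-polynomial time.*
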